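\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\def\1{{\mathbf 1}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Pc{{\mathcal P}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Hc{{\mathcal H}}
\def\Ic{{\mathcal I}}
\def\Jc{{\mathcal J}}
\def\Lc{{\mathcal L}}
\def\Nc{{\mathcal N}}
\def\Uc{{\mathcal U}}
\def\Wc{{\mathcal W}}
\def\Ec{{\mathcal E}}
\def\e{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
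\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title[Exact regret asymptotics under partial monitoring]{Exact regret asymptotics under partial monitoring: adaptive adversaries in locally observable games with regular ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite partial monitoring games in which the adversary sees the whole past and the forecaster is compared with the best action in hindsight. We assume that the game is locally observable and has regular ties: actions that are optimal together have affinely independent rewards, and are optimal together against some distribution of full support. We prove that the minimax expected regret over $T$ rounds, divided by $\sqrt T$, converges. The limit is the value of a martingale control problem with two nested filtrations, whose coefficients are given by the Cram\'er--Rao bound. The assumptions hold for every strongly observable feedback graph with binary rewards, and for every locally observable game whose reward matrix lies outside a null set. For erased feedback and for noisy binary prediction we obtain closed formulas.
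\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a repeated game in which a forecaster chooses actions, an adversary chooses outcomes, and the forecaster receives only a signal that depends on both choices. Prediction with expert advice, bandits and feedback graphs are all instances of this \emph{partial monitoring} model. The order of growth of the minimax regret is well understood. Apart from trivial and hopeless cases, it is $\sqrt T$ for locally observable games and $T^{2/3}$ for the others \cite{BFPRS,FR,LS1,LS2}. Our subject is the constant in front of $\sqrt T$.

Under full information this constant is described by a parabolic equation \cite{DK}, which has been solved for small numbers of experts; see \cite{Cover,CD} and the references there. Bayraktar, Ekren and Zhang \cite{BEZ} proposed to carry this program over to partial monitoring. They studied a bandit game in which the adversary's mixed action is revealed after each round, derived heuristically an equation on the Wasserstein space, and obtained regret bounds from its smooth sub- and supersolutions. Comparison results for related equations followed in \cite{BEZ2,BEHZ}. The revealed mixed action is what lets the forecaster update his belief, and \cite[Remark 2.1]{BEZ} asks for a theory that does without it. The nearest results we know in the literature are the asymptotics of Kobzar and Kohn \cite{KK} for a symmetric stochastic bandit with two arms, and Lattimore's characterization of the exponent of the regret \cite{Lat}, which leaves the constant undetermined.

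We keep the criterion of \cite{BEZ}, namely the expectation of the realized regret. We reveal nothing to the forecaster beyond his signals, and we let the adversary be adaptive. Adaptivity matters here: already for bandits it changes the dependence of high-probability bounds on the number of arms \cite{BCC}. Our main result, Theorem \ref{thm:main}, states that in every locally observable finite game with regular ties (Assumptions \ref{as:ties} and \ref{as:obs}) the minimax regret $v_T$ satisfies
\begin{equation}\label{eq:intro}
\lim_{T\to\infty}\frac{v_T}{\sqrt T}=\sup\ \E\la\theta,B_1+W_1\ra .
\end{equation}
Here $\theta$ is a random basis vector that stands for the best action. The processes $B$ and $W$ are martingales, $B$ in the filtration of the forecaster and $W$ in the larger filtration of the adversary, and they are subject to
\[
d\la B\ra_t\le\Lambda(p_t,q_t)\,dt,\qquad d\la W\ra_t\le(\Lambda-\Gamma)(p_t,q_t)\,dt .
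\]
The vector $p_t$ is the forecaster's posterior mean of $\theta$, and $q_t$ is a law of the outcome controlled by the adversary. The matrix $\Lambda$ is the Cram\'er--Rao bound for estimating reward differences when actions are drawn from $p_t$, and $\Gamma$ is the covariance of these differences. Definition \ref{def:system} gives the full list of constraints. Under full information $\Lambda=\Gamma$ and $W$ disappears. In general $W$ is the forecaster's estimation error, which the adversary observes and he does not. As an application, erasing full feedback with probability $1-\gamma$ multiplies the constant by exactly $(1+\sqrt{1-\gamma})/\sqrt\gamma$ whenever ties are regular.

Several ideas in the proof come from earlier work. The upper bound uses the minimax theorem and posterior sampling as in \cite{RVR,LS2}, and it moves probability along paths of neighboring actions as in \cite{LS2}. In our setting the best action depends on the forecaster's own future moves, so the sampling rule is a fixed point and the information inequality involves both filtrations. Limits of the form ``maximal covariation with a belief martingale'' go back to \cite{MZ,DM,Gen}, and the need for second order beliefs against a better informed opponent appears in \cite{GOV}. The adversary in our lower bound is inconspicuous in the sense of Kyle \cite{Kyle}, and she conceals noise in a way that recalls the noncanonical representations of Brownian motion in \cite{JY}. The main new step is Proposition \ref{prop:block}. It shows that a single rapidly moving Brownian drift transmits a prescribed message at the full Cram\'er--Rao rate and, in the same rounds, hides the whole estimation error.

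Section 2 describes the game and the assumptions. Section 3 defines the control problem, states the theorem and gives examples. Sections 4 and 5 prove the upper and the lower bound.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, and $\Pc(E)$ for the probability vectors on a finite set $E$. The canonical basis vectors are $e_i$, and $e$ is their sum. For a nonempty $A\subset[K]$, let $H_A$ be the space of vectors in $\R^K$ that are supported on $A$ and have sum zero, and let $\Pi_A$ be the orthogonal projection onto it. The set $\Delta_\delta$ consists of those $p\in\Pc([K])$ whose nonzero coordinates are at least $\delta$. Symmetric matrices are ordered as quadratic forms, and $M^+$ is the pseudoinverse of $M$. The \emph{rate} of a continuous vector martingale $M$ is the matrix $d\la M\ra_t/dt$. We write $\Wc_2$ for the quadratic Wasserstein distance. Constants $C$ depend only on the game, unless a subscript says otherwise.

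\section{Formulation of the problem}

There are $K$ actions, a finite set $\Jc$ of outcomes and a finite set of signals. The rewards form a matrix $R\in\R^{K\times\Jc}$ with rows $r^a$. At round $t$ the adversary chooses $j_t\in\Jc$ and, simultaneously, the forecaster chooses $I_t\in[K]$. A signal $s_t$ is then drawn from a given distribution $\Phi(\cdot\,|\,I_t,j_t)$. The forecaster observes $(I_t,s_t)$ and the adversary observes $(j_t,I_t,s_t)$. Both use behavior strategies, denoted by $\beta$ and $\alpha$ respectively. We write $b_t$ for the forecaster's mixed action and $r_t=Re_{j_t}$ for the vector of rewards. The minimax regret is
\[
v_T=\inf_\beta\sup_\alpha\ \E\Big[\max_{i\in[K]}\sum_{t=1}^T\big(r_t^i-r_t^{I_t}\big)\Big].
\]
An adversary who repeats one outcome shows that $v_T\ge0$.

Let $\Phi_{a,s}=(\Phi(s|a,j))_{j}\in\R^\Jc$. For $q\in\Pc(\Jc)$, the array $\Phi q=(\la\Phi_{a,s},q\ra)_{a,s}$ lists the laws of the signals of all actions. The gaps and the optimal actions at $q$ are
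\[
\ell^a(q)=\max_i(Rq)^i-(Rq)^a,\qquad \Opt(q)=\{a:\ell^a(q)=0\}.
\]
A nonempty set of actions is \emph{tied} if it is contained in $\Opt(q)$ for some $q$. The next two assumptions are in force throughout.

\begin{assumption}[Regular ties]\label{as:ties}
If $A$ is tied, then the rows $(r^a)_{a\in A}$ are affinely independent, and $A\subset\Opt(q)$ for some $q$ of full support.
\end{assumption}

\begin{assumption}[Local observability]\label{as:obs}
If $\{a,a'\}$ is tied, then $r^a-r^{a'}$ lies in the span of the vectors $\Phi_{a,s}$ and $\Phi_{a',s}$, where $s$ ranges over the signals.
\end{assumption}

\begin{rmk}
(i) Assumption \ref{as:ties} concerns only the rewards. It holds for the usual model $\Jc=\{0,1\}^K$, $r^a(j)=j^a$, since the uniform law ties all actions. In this model Assumption \ref{as:obs} holds for every strongly observable feedback graph, that is, whenever each reward is revealed by its own action or by all the other actions.

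(ii) Assumption \ref{as:ties} also holds for all $R$ outside a null set. Indeed, suppose that for all $A\subset[K]$ and $F\subset\Jc$ the map $\Pi_AR:\R^F\to H_A$ has maximal rank. If $A=\Opt(q)$ and $F=\supp q$, this map has $q$ in its kernel, so it is onto. This gives affine independence. It also lets us put a little mass outside $F$ and restore the tie by a correction on $F$.

(iii) Under Assumption \ref{as:ties} and for deterministic signals, Assumption \ref{as:obs} is the local observability condition of \cite{BFPRS}. When it fails, the lower bound of order $T^{2/3}$ proved there shows that $v_T/\sqrt T\to\infty$.
\end{rmk}

Let $\Uc$ be the space of vectors in $\R^\Jc$ with sum zero, and let $\Pi$ be the orthogonal projection onto it.

\begin{lemma}\label{lem:geom}
\textup{(i)} For every tied $A$ there are a linear map $V_A:H_A\to\Uc$ with $\Pi_ARV_Ay=y$, and a law $q^A$ of full support with $\Opt(q^A)=A$.

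\textup{(ii)} There is $c_0>0$ such that $\{a:\ell^a(q)\le c_0\}$ is tied for every $q$.

\textup{(iii)} If $\{i\}$ is tied and $a^*\in\Opt(q)$, there is a path of distinct actions from $i$ to $a^*$ along which consecutive actions are tied and $\ell(q)$ does not increase.

\textup{(iv)} $\Opt(q)$, and $\Pi_ARq$ for tied $A$, depend on $q$ only through $\Phi q$.
\end{lemma}

\begin{proof}
(i) If $v\in H_A$ is orthogonal to $R\,\Uc$, then $R^\top v$ is a constant vector. The constant is zero because $A$ is tied, so $v=0$ by affine independence. Hence $V_A$ exists. Take $q$ of full support with $A\subset A'=\Opt(q)$, and let $q^A=q+\e V_{A'}\Pi_{A'}\sum_{a\in A}e_a$ for a small $\e>0$.

(ii) For each of the finitely many nonempty sets $A$ that are not tied, the continuous function $\max_{a\in A}\ell^a$ has a positive minimum.

(iii) Move along the segment from $q^{\{i\}}$ to $q$. The optimal reward is convex and piecewise affine. List $i$, then one optimal action for each piece, then $a^*$. Consecutive actions are both optimal at some point of the segment, and from that point on the later one is at least as good. Now erase loops.

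(iv) By (iii) and Assumption \ref{as:obs}, $r^i-r^a$ is in the span of all the vectors $\Phi_{c,s}$ whenever $\{i\}$ and $\{a\}$ are tied. Only such actions can be optimal.
\end{proof}

\subsection{Fisher information}
Let $q$ have full support and let $p\in\Pc([K])$. Define the score and the Fisher information by
\[
\psi_q(a,s)=\frac{\Pi\Phi_{a,s}}{\la\Phi_{a,s},q\ra},\qquad
\Ic(p,q)=\sum_{a,s}p^a\la\Phi_{a,s},q\ra\,\psi_q(a,s)\psi_q(a,s)^\top ,
\]
where pairs with $\Phi_{a,s}=0$ are omitted. Since $\sum_s\Pi\Phi_{a,s}=\Pi e=0$, we have
\begin{equation}\label{eq:score}
\sum_{a,s}p^a\la\Phi_{a,s},q+u\ra\,\psi_q(a,s)=\Ic(p,q)u,\qquad u\in\Uc .
\end{equation}
Suppose that $A=\supp p$ is tied. The range of $\Ic=\Ic(p,q)$ is the space $\Uc_A$ spanned by the vectors $\Pi\Phi_{a,s}$ with $a\in A$. If $P_A$ is the orthogonal projection onto $\Uc_A$, Assumption \ref{as:obs} gives
\begin{equation}\label{eq:range}
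\Pi_ARP_A=\Pi_AR\,\Pi .
\end{equation}
With $\Sigma_q=\diag(q)-qq^\top$, we set
\[
\Lambda(p,q)=\Pi_AR\,\Ic^+R^\top\Pi_A,\qquad
\Gamma(p,q)=\Pi_AR\,\Sigma_qR^\top\Pi_A,\qquad
g_{p,q}(a,s)=\Pi_AR\big(q+\Ic^+\psi_q(a,s)\big).
\]
For fixed $A$ the rank of $\Ic$ is constant, so these objects are continuous in $(p,q)$. Moreover $\Ic$, $\Lambda$ and $g$ depend on $q$ only through $\Phi q$. This need not be true of $\Gamma$.

\begin{lemma}\label{lem:est}
Let $I\sim p$ and $j\sim q$ be independent, let $s\sim\Phi(\cdot|I,j)$, and put $g=g_{p,q}(I,s)$. Then
\[
\E[g\,|\,j]=\Pi_ARe_j,\qquad \Cov(g)=\Lambda(p,q),\qquad \E\Cov(g\,|\,j)=(\Lambda-\Gamma)(p,q).
\]
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:score} with $u=e_j-q$ and from \eqref{eq:range}. The second holds because the score has covariance $\Ic$. The third is the law of total variance.
\end{proof}

\section{The limiting control problem}

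\begin{definition}\label{def:system}
A \emph{system} consists of a probability space with filtrations $\Fc_t\subset\Gc_t$, $t\in[0,1]$, satisfying the usual conditions, together with:
\begin{itemize}
\item a random vector $\theta\in\{e_1,\dots,e_K\}$, with c\`adl\`ag posteriors $p_t=\E[\theta|\Fc_t]$ and $\pi_t=\E[\theta|\Gc_t]$;
\item a $\Gc$-progressive process $q$ with values in a compact set of full support laws on $\Jc$;
\item a continuous $\Fc$-martingale $B$ and a continuous $\Gc$-martingale $W$ in $\R^K$, both starting at $0$ and with bounded rates.
\end{itemize}
We require that, $dt\otimes\P$-almost everywhere,
\begin{enumerate}
\item[(S1)] $\Phi q_t$ agrees with an $\Fc$-progressive process;
\item[(S2)] $\supp p_t\subset\Opt(q_t)$;
\item[(S3)] the rate of $B$ is at most $\Lambda(p_t,q_t)$, and the rate of $W$ is at most $(\Lambda-\Gamma)(p_t,q_t)$.
\end{enumerate}
The \emph{payoff} of the system is $\E\la\theta,B_1+W_1\ra$. We write $\kappa$ for the supremum of all payoffs.
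\end{definition}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:ties} and \ref{as:obs}, $\kappa$ is finite and $\lim_{T\to\infty}v_T/\sqrt T=\kappa$.
\end{thm}

The theorem follows from Propositions \ref{prop:upper} and \ref{prop:lower}.

\begin{rmk}
(i) Condition (S1) says that the adversary can keep private only the part of $q_t$ that no action reveals. Condition (S2) says that every action that may still turn out to be the best is currently optimal. It plays the role of the balanced strategies of \cite{DK,BEZ}.

(ii) The natural state of the problem is the measure $m_t=\Law(\pi_t|\Fc_t)$, whose barycenter is $p_t$. Formal dynamic programming leads to an equation on the Wasserstein space over the simplex,
\begin{align*}
0=\partial_tU+\sup_{q,\nu,a}\Big\{&\int\Big(\la x,\Lambda^{1/2}\nu\ra+\Tr\big((\Lambda-\Gamma)^{1/2}a\big)+\tfrac12\Tr\big(aa^\top D_xD_mU\big)\Big)\,m(dx)\\
&+\tfrac12\iint\frac{\delta^2U}{\delta m^2}(x,x')\la\nu(x),\nu(x')\ra\,m(dx)m(dx')\Big\}.
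\end{align*}
The controls are functions of $x$, with $\int\nu\,dm=0$, $\Phi q$ constant and (S2) in force. We do not use this equation and we prove nothing about it. The rigorous description of the limit is the control problem.

(iii) The theorem gives no rate of convergence, and the forecaster's strategy comes from the minimax theorem. Games with irregular ties and games with regret of order $T^{2/3}$ are not covered.
\end{rmk}

We will enlarge systems by independent Brownian motions, which we add to $\Gc$ or to both filtrations. This changes neither the posteriors nor any martingale property.

\begin{lemma}\label{lem:rate}
Let $M$ be a continuous martingale for $\Fc$ or for $\Gc$, with $M_0=0$ and bounded rate $c$. Let $\tilde c\ge0$ and $\sigma$ be bounded matrix processes that are progressive for the same filtration. After an enlargement, the following hold in that filtration.

\textup{(i)} There is a continuous martingale $\tilde M$ with rate $\tilde c$ and $\E|M_1-\tilde M_1|^2=\E\int_0^1|c^{1/2}-\tilde c^{1/2}|^2dt$.

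\textup{(ii)} If $c\le\sigma\sigma^\top$, there is a Brownian motion $\xi$ with $\E\la\theta,\int_0^1\sigma\,d\xi\ra=\E\la\theta,M_1\ra$.
\end{lemma}

\begin{proof}
After an enlargement, a continuous martingale with rate $\sigma\sigma^\top$ can be written as $\int\sigma\,d\xi$ for a Brownian motion $\xi$ \cite[Section II.7]{IW}. For (i), write $M=\int c^{1/2}d\xi$ and take $\tilde M=\int\tilde c^{1/2}d\xi$. For (ii), represent $M+\int(\sigma\sigma^\top-c)^{1/2}d\xi'$, where $\xi'$ is a new independent Brownian motion. The added term is uncorrelated with $\theta$.
\end{proof}

\begin{corollary}\label{cor:erasure}
Let $R$ satisfy Assumption \ref{as:ties}. Suppose that, whatever the action, the signal is the outcome with probability $\gamma\in(0,1]$ and is blank otherwise. Then the limit $\kappa_\gamma$ of $v_T/\sqrt T$ satisfies
\[
\kappa_\gamma=\frac{1+\sqrt{1-\gamma}}{\sqrt\gamma}\ \kappa_1 .
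\]
\end{corollary}

\begin{proof}
Assumption \ref{as:obs} holds, and (S1) says that $q$ is $\Fc$-progressive. We have $\Ic=\gamma\Pi\diag(1/q)\Pi$, so $\Ic^+=\Sigma_q/\gamma$ and $\Lambda=\Gamma/\gamma$. Let $\gamma<1$. Given a system for full information, in which necessarily $W=0$, take $\Gc=\Fc$ and the martingales $B/\sqrt\gamma$ and $B\sqrt{(1-\gamma)/\gamma}$. This proves the inequality ``$\ge$''.

Conversely, take a system for $\gamma$. The pair $(\sqrt\gamma B,0)$ gives a system for full information, so $\E\la\theta,B_1\ra\le\kappa_1/\sqrt\gamma$. Let $A_t=\supp\pi_{t-}$, which is contained in $\supp p_t$ almost everywhere. The coordinates of $\pi$ sum to one and are absorbed at zero, so $d\pi=\Pi_{A}\,d\pi$. Hence $W'=\int\Pi_{A}\,dW$ satisfies $\E\la\theta,W_1'\ra=\E\la\theta,W_1\ra$. With both filtrations equal to $\Gc$, the pair $(W'\sqrt{\gamma/(1-\gamma)},0)$ gives a system for full information. Thus $\E\la\theta,W_1\ra\le\kappa_1\sqrt{(1-\gamma)/\gamma}$.
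\end{proof}

\begin{example}
Consider binary prediction, $r^a(j)=\1_{a=j}$ with $a,j\in\{1,2\}$. The outcome is observed through a finite channel that does not depend on the action. Suppose that
\[
\gamma=\sum_s\frac{(\Phi(s|1)-\Phi(s|2))^2}{2(\Phi(s|1)+\Phi(s|2))}>0 .
\]
While $p_t$ has full support, (S2) forces $q_t$ to be uniform, and there $\Lambda=\Gamma/\gamma$. Afterwards both matrices vanish. So the control problem is that of Corollary \ref{cor:erasure}, with Cover's constant $\kappa_1=(2\pi)^{-1/2}$ \cite{Cover}. If each bit is flipped with probability $\e<1/2$, and the adversary sees the flips as our model prescribes, then $\gamma=(1-2\e)^2$ and
\[
v_T\sim\frac{\sqrt{1-\e}+\sqrt\e}{\sqrt{1-\e}-\sqrt\e}\ \sqrt{\frac{T}{2\pi}} .
\]
\end{example}

\begin{example}
For bandit feedback on $\Jc=\{0,1\}^K$, put $x=Rq$. Then $\Lambda(p,q)$ is the quadratic form $\sum_{a\in A}(v^a)^2x^a(1-x^a)/p^a$ on $H_A$. No action reveals the correlations between the rewards, and they enter only through $\Gamma$. For a general feedback graph they also enter $\Lambda$, because rewards that are observed together serve as control variates.
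\end{example}

\section{Upper bound by self-consistent posterior sampling}

Fix $T\ge16$. The game is finite and has perfect recall. By the minimax theorem and Kuhn's theorem, some behavior strategy $\alpha$ forces an expected regret of at least $v_T$ against every $\beta$. We construct a reply to $\alpha$ and extract a system from the resulting play.

Let $\theta=e_i$, where $i$ is the first maximizer of $\sum_tr_t^i$. Note that $\{i\}$ is tied. In discrete time, let $\Fc_t$ and $\Gc_t$ be generated by the observations of the forecaster and of the adversary up to round $t$. Put
\[
p_t=\E[\theta|\Fc_t],\qquad \pi_t=\E[\theta|\Gc_t],\qquad \pi_{t-}=\E[\theta|\Gc_{t-1},j_t],\qquad \bar q_t=\E[e_{j_t}|\Fc_{t-1}].
\]
Let $\ell_t=\ell(\bar q_t)$. The set $\Nc_t=\{a:\ell_t^a\le c_0\}$ is tied by Lemma \ref{lem:geom}(ii). Choose $a_t^*\in\Opt(\bar q_t)$. For each tied $\{i\}$, let $\mu_{t,i}$ be the uniform law on a path from $i$ to $a_t^*$ as in Lemma \ref{lem:geom}(iii). Then $\la\mu_{t,i},\ell_t\ra\le(1-1/K)\ell^i_t$. Set $\eta_t^i=T^{-1/4}$ for $i\in\Nc_t$, and $\eta_t^i=1$ otherwise. We want the forecaster to play
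\begin{equation}\label{eq:rule}
b_t=(1-T^{-3/4})\sum_ip_{t-1}^i\big((1-\eta_t^i)e_i+\eta_t^i\mu_{t,i}\big)+T^{-3/4}\,\frac eK .
\end{equation}
This is an equation for $\beta$, since the law of $\theta$ depends on $\beta$.

\begin{lemma}
There is a strategy $\beta$ for which \eqref{eq:rule} holds at every round.
\end{lemma}

\begin{proof}
We consider only the histories of the forecaster that have positive probability when he mixes over all actions. By Bayes' formula, the law of $(j_1,\dots,j_t)$ given such a history of length $t-1$ does not involve $\beta$. Hence neither do $\bar q_t$, $\eta_t$ and $\mu_{t,i}$. We define $\beta$ backward in time. Once it is defined after round $t$, the vectors $x_a=\E[\theta\,|\,\text{history},\,I_t=a]$ are determined, and $p_{t-1}=\sum_ab_t^ax_a$. The right side of \eqref{eq:rule} is then a continuous map from $b_t\in\Pc([K])$ to $\Pc([K])$. We take a fixed point.
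\end{proof}

We use this strategy from now on. We measure what the two players learn about $\theta^i$ at round $t$ by
\[
h_t^i=\E\Big[\big(\sqrt{p_t^i}-\sqrt{p_{t-1}^i}\big)^2\Big|\Fc_{t-1}\Big]^{1/2}
+\E\Big[\big(\sqrt{\pi_t^i}-\sqrt{\pi_{t-}^i}\big)^2\Big|\Fc_{t-1}\Big]^{1/2}.
\]

\begin{lemma}\label{lem:info}
Let $0<\delta<1/(3K)$ and $A_t=\{a:p_{t-1}^a>\delta\}$. Then
\begin{gather}
\sum_t\E(h_t^i)^2\le C,\qquad \sum_t\E\big[(h_t^i)^2\1_{p_{t-1}^i\le\delta}\big]\le4\delta\log(1/\delta),\label{eq:entropy}\\
\big|\E[\la\theta-p_{t-1},r_t\ra|\Fc_{t-1}]\big|\le C\sum_ih_t^i.\label{eq:all}
\end{gather}
On the event $A_t\subset\Nc_t$ we also have
\begin{equation}\label{eq:small}
\big|\E[\la\theta-p_{t-1},r_t-\Pi_{A_t}r_t\ra|\Fc_{t-1}]\big|\le C\sum_{i\notin A_t}h_t^i .
\end{equation}
\end{lemma}

\begin{proof}
We have $(\sqrt y-\sqrt x)^2\le y\log(y/x)-y+x$. So for a martingale $Z$ in $[0,1]$ and a stopping time $u$, the sum of the squared increments of $\sqrt Z$ after $u$ has conditional expectation at most $Z_u\log(1/Z_u)$. We apply this to $p^i$ and to $(\pi_0^i,\pi_{1-}^i,\pi_1^i,\dots)$. The choice $u=0$ gives the first bound in \eqref{eq:entropy}. For the second, let $u$ be the first time at which $p^i\le\delta$, and use $\E[\pi_u^i|\Fc_u]=p_u^i$ and the concavity of $x\log(1/x)$.

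Now condition on an atom of $\Fc_{t-1}$, and write $p=p_{t-1}$, $b=b_t$. Let $c$ be an action and let $\varphi=\sum_sf(s)\Phi_{c,s}$ with $|f|\le1$. We claim that
\begin{equation}\label{eq:hell}
\big|\E[(\theta^i-p^i)\varphi(j_t)]\big|\le2\sqrt{p^i/b^c}\ h_t^i .
\end{equation}
Let $\E_c$ and $\|\cdot\|_c$ be the expectation and the $L^2$ norm given $I_t=c$, and put $x=\E_c[\pi^i_{t-}|s_t]$. The action $I_t$ is independent of $(\Gc_{t-1},j_t)$. Hence $\E_cx=p^i$, and the left side of \eqref{eq:hell} equals
\[
\big|\E_c[(x-p^i)f(s_t)]\big|\le2\sqrt{p^i}\,\big\|\sqrt x-\sqrt{p^i}\big\|_c .
\]
On $\{I_t=c\}$ we have $p_t^i=\E_c[\pi_t^i|s_t]$. The triangle inequality and the joint convexity of $(\sqrt x-\sqrt y)^2$ give
\[
\big\|\sqrt x-\sqrt{p^i}\big\|_c\le\big\|\sqrt{\pi^i_{t-}}-\sqrt{\pi^i_t}\big\|_c+\big\|\sqrt{p_t^i}-\sqrt{p^i}\big\|_c\le h_t^i/\sqrt{b^c},
\]
which proves the claim.

Suppose that $p^i>0$, $a\in\Nc_t$ and $b^a\ge p^i/(2K^2)$. If $i\in\Nc_t$, then $\{i,a\}$ is tied and $b^i\ge p^i/4$. If $i\notin\Nc_t$, every action on the path from $i$ to $a_t^*$ has probability at least $p^i/(2K)$, and $\{a_t^*,a\}$ is tied. In both cases Assumption \ref{as:obs} and \eqref{eq:hell} give
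\begin{equation}\label{eq:pair}
\big|\E[(\theta^i-p^i)(r_t^i-r_t^a)]\big|\le Ch_t^i .
\end{equation}
By \eqref{eq:rule}, some $a\in\Nc_t$ has $b^a\ge1/(2K^2)$. Summing \eqref{eq:pair} over $i$ with this $a$ gives \eqref{eq:all}. If $A=A_t\subset\Nc_t$, then \eqref{eq:pair} applies to all $i\notin A$ and $a\in A$, since $b^a\ge p^a/4\ge p^i/4$. Thus \eqref{eq:small} follows from the identity
\[
\la\theta-p,r_t-\Pi_Ar_t\ra=\frac1{|A|}\sum_{i\notin A}\sum_{a\in A}(\theta^i-p^i)(r_t^i-r_t^a).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
We have $v_T\le C\sqrt T$ and $\limsup_{T\to\infty}v_T/\sqrt T\le\kappa$.
\end{proposition}

\begin{proof}
\emph{Step 1: a priori bounds.} The expected regret is $\sum_t\E\la\theta-b_t,r_t\ra$, and $\E\la p_{t-1}-b_t,r_t\ra=\E\la b_t-p_{t-1},\ell_t\ra$. So \eqref{eq:rule} gives
\begin{equation}\label{eq:basic}
0\le v_T\le\sum_t\E\la\theta-p_{t-1},r_t\ra-\frac1K\sum_{t,i}\E[\eta_t^ip_{t-1}^i\ell_t^i]+CT^{1/4}.
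\end{equation}
The first sum is at most $C\sqrt T$ by \eqref{eq:entropy}, \eqref{eq:all} and the Cauchy--Schwarz inequality. Hence $v_T\le C\sqrt T$, and
\begin{equation}\label{eq:gaps}
\sum_t\E\la p_{t-1},\ell_t\ra\le CT^{3/4},\qquad \sum_t\E|b_t-p_{t-1}|\le CT^{3/4}.
\end{equation}
The second bound follows from the first, because $\ell_t^i>c_0$ outside $\Nc_t$.

Next fix $(a,s)$ and let $o_t=\1_{I_t=a,s_t=s}/b_t^a$, so that $\E o_t^2\le KT^{3/4}$. Then
\[
\la\Phi_{a,s},e_{j_t}-\bar q_t\ra=\big(o_t-\E[o_t|\Fc_{t-1}]\big)-\big(o_t-\E[o_t|\Gc_{t-1},j_t]\big),
\]
and each bracket is a martingale difference. Therefore
\begin{equation}\label{eq:visible}
\E\Big|\sum_{t\le u}\Phi(e_{j_t}-\bar q_t)\Big|\le CT^{7/8}\qquad\text{for all }u\le T .
\end{equation}

\emph{Step 2: the limit of beliefs and outcomes.} For $t\in[0,1]$ put
\[
p^T_t=p_{\lfloor tT\rfloor},\qquad Q^T_t=\frac1T\sum_{u\le tT}e_{j_u},\qquad \bar Q_t^T=\frac1T\sum_{u\le tT}\bar q_u .
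\]
The martingale property gives $\E\int_0^{1-w}|p^T_{t+w}-p^T_t|^2dt\le w$. So $p^T$ is bounded in mean in $H^{1/4}(0,1)$, and hence tight in $L^2(0,1)$. Choose a subsequence that attains the upper limit of $v_T/\sqrt T$ and along which $(\theta,p^T,Q^T,\bar Q^T)$ converges in law to some $(\theta,p,Q,\bar Q)$. The paths $Q$ and $\bar Q$ are Lipschitz, and their left derivatives $q$ and $\bar q$ take values in $\Pc(\Jc)$.

By \eqref{eq:visible}, $\Phi q=\Phi\bar q$ almost everywhere. Before the limit we have $(R\bar q_t)^a-\la p_{t-1},R\bar q_t\ra\le\la p_{t-1},\ell_t\ra$ for every $a$. We integrate this over a time interval and use \eqref{eq:gaps}. Since $p^T$ converges strongly, we get $\supp p\subset\Opt(\bar q)$ almost everywhere. By Lemma \ref{lem:geom}(iv), $\Opt(\bar q)=\Opt(q)$. Finally, define
\[
m(\delta)=\E\int_0^1\1\{0<p_t^a\le\delta\text{ for some }a\}\,dt,
\]
which tends to $0$ with $\delta$.

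\emph{Step 3: two martingales.} Fix $\e,w\in(0,1)$ and $0<\delta'<\delta<1/(3K)$. We choose $\delta$ and $\delta'$ outside the countable set of values that a coordinate of the limit $p$ takes with positive $dt\otimes\P$-measure. In the discrete game, call round $t$ \emph{regular} if $A_t\subset\Nc_t$ and no coordinate of $p_{t-1}$ lies in $(\delta',\delta]$. By \eqref{eq:gaps} and Step 2, the expected fraction of irregular rounds is at most $m(\delta)+o(1)$. We use \eqref{eq:all} in irregular rounds and \eqref{eq:small} in regular ones. By \eqref{eq:basic}, and by \eqref{eq:entropy} with $\delta'$ in place of $\delta$,
\begin{equation}\label{eq:main}
\frac{v_T}{\sqrt T}\le\frac1{\sqrt T}\,\E\sum_{t\text{ regular}}\la\theta-p_{t-1},\Pi_{A_t}r_t\ra+C\sqrt{m(\delta)}+C\sqrt{\delta'\log(1/\delta')}+o(1).
\end{equation}

In a regular round write $A=A_t$, and let $\tilde p$ be $p_{t-1}$ conditioned on $A$. Let $z_t$ be $\e q^A$ plus $(1-\e)$ times the average of $\bar q_u$ over the preceding $\lceil wT\rceil$ rounds, where $\bar q_u$ is uniform for $u\le0$. Define
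\[
\hat g_t=\Pi_AR\Big(z_t+\frac{\tilde p^{I_t}}{b_t^{I_t}}\,\Ic(\tilde p,z_t)^+\psi_{z_t}(I_t,s_t)\Big).
\]
Then $|\hat g_t|\le C_{\delta,\e}$, and $\E[\hat g_t|\Gc_{t-1},j_t]=\Pi_Ar_t$ by Lemma \ref{lem:est}. Summing over the regular rounds $u\le tT$, put
\[
B^T_t=\frac1{\sqrt T}\sum_u\big(\hat g_u-\Pi_{A_u}R\bar q_u\big),\qquad
W_t^T=\frac1{\sqrt T}\sum_u\big(\Pi_{A_u}r_u-\hat g_u\big).
\]
These are martingales for the forecaster and for the adversary respectively. The first term on the right of \eqref{eq:main} equals $\E\la\theta,B_1^T+W_1^T\ra$.

\emph{Step 4: the limiting system.} The increments of $B^T$ and $W^T$ are $O(T^{-1/2})$. These processes are therefore tight, with continuous limits and bounded fourth moments. Along a further subsequence they converge to $(B,W)$, jointly with the variables of Step 2. Let $\Fc$ be the usual augmentation of the filtration generated by $(\int_0^\cdot p\,dt,\bar Q,B)$. Let $\Gc$ be generated in the same way by these processes and by $(Q,W)$. Testing against bounded continuous functions of the past shows that $B$ is an $\Fc$-martingale and $W$ is a $\Gc$-martingale. It also shows that $\int_t^{t'}(\theta-p_u)\,du$ has zero conditional mean given the past of $(\int_0^\cdot p\,du,\bar Q,B)$ at time $t$. By Lebesgue differentiation, $p_t=\E[\theta|\Fc_t]$ for almost every $t$.

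We now identify the rates. Let $S(p,z;j)$ be the matrix $\E[\hat g_t\hat g_t^\top|\Gc_{t-1},j_t=j]$ computed with $b_t=p_{t-1}=p$ and $z_t=z$. For fixed $A$ it is bounded and continuous in $(p,z)$. By \eqref{eq:gaps}, in the conditional covariances of $B^T$ and $W^T$ we may replace $b_t$ by $p_{t-1}$ and $\Pi_{A_t}R\bar q_t$ by $0$. We may also replace the condition $A_t\subset\Nc_t$ by the condition that $A_t$ is tied. The resulting expressions are linear in $d\bar Q^T$ and $dQ^T$, and their coefficients converge in measure. Passing to the limit in the martingale identities for the squares, we find that $B$ and $W$ have rates
\[
c=\1_{E_0}\sum_j\bar q^j\,S(p,z;j),\qquad
c'=\1_{E_0}\sum_jq^j\big(S(p,z;j)-\Pi_ARe_je_j^\top R^\top\Pi_A\big).
\]
Here $A=\{a:p^a>\delta\}$, the set $E_0$ is where no coordinate of $p$ lies in $(\delta',\delta]$, and $z_t=\e q^A+(1-\e)w^{-1}\int_{t-w}^t\bar q_u\,du$.

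Let $E_1\subset E_0$ be the set where $A=\supp p$. Put $q^\e=(1-\e)q+\e q^{\supp p}$, a process that satisfies (S1) and (S2). Define $\tilde c$ and $\tilde c'$ like $c$ and $c'$, with $E_1$ in place of $E_0$ and $q^\e$ in place of $z$. The matrix $S$ depends on $z$ only through $\Phi z$, and it is linear in $\Phi e_j$. So $\tilde c$ is $\Fc$-progressive, and $\bar q$ may be replaced by $q$ in its definition. On $E_1$ the estimator is $g_{p,q^\e}$, and $\Pi_ARq^\e=0$. Since $(1-\e)q\le q^\e$ coordinatewise, Lemma \ref{lem:est} gives
\[
(1-\e)\tilde c\le\Lambda(p,q^\e),\qquad(1-\e)\tilde c'\le(\Lambda-\Gamma)(p,q^\e).
\]
As $w\to0$, we have $\Phi z\to\Phi q^\e$ on $E_1$, and hence $(c,c')\to(\tilde c,\tilde c')$ there. The set $E_0\setminus E_1$ has measure at most $m(\delta')$. By Lemma \ref{lem:rate}(i) there are martingales with rates $\tilde c$ and $\tilde c'$ at $L^2$ distance at most $C_{\delta,\e}\sqrt{m(\delta')}+o_w(1)$ from $B$ and $W$. After multiplication by $\sqrt{1-\e}$ they form a system together with $q^\e$. Thus
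\[
\limsup_{T\to\infty}\frac{v_T}{\sqrt T}\le\frac{\kappa}{\sqrt{1-\e}}+C\sqrt{m(\delta)}+C\sqrt{\delta'\log(1/\delta')}+C_{\delta,\e}\sqrt{m(\delta')}+o_w(1).
\]
The error terms are determined by the limit law fixed in Step 2. We let $w$, $\delta'$, $\delta$ and $\e$ tend to zero, in this order.
\end{proof}

\section{Lower bound by a hidden Brownian drift}

The adversary will imitate a given system in blocks of rounds. In each block she transmits an increment of $B$ that she already knows, and she obtains a new increment of $W$ that the forecaster does not learn. The mechanism is easiest to see in a Gaussian model.

\begin{lemma}\label{lem:kalman}
Let $X$ and $\Xi$ be independent real Brownian motions, let $L\ge1$, and put $Y_t=L\int_0^tX_u\,du+\Xi_t$. Let $\hat X_t=\E[X_t|Y_u,u\le t]$ and $Z_t=Y_t-L\int_0^t\hat X_u\,du$. Then
\[
\E(Z_1-X_1)^2+\E\big[\E[\Xi_1\,|\,(Y_u)_{u\le1},X_1]^2\big]\le C/L .
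\]
\end{lemma}

\begin{proof}
By the Kalman--Bucy equations, $Z$ is a Brownian motion that generates the filtration of $Y$, the filtering error has variance $\tanh(Lt)/L$, and $d\hat X_t=\tanh(Lt)\,dZ_t$. Hence $\E[Z_1X_1]=\int_0^1\tanh(Lt)\,dt\ge1-1/L$, which bounds the first term.

Let $c_t=\E[\Xi_t\hat X_t]$. Since $dZ=d\Xi+L(X-\hat X)\,dt$, the derivative of $\E[\Xi_1Z_t]=\E[\Xi_tZ_t]$ is $k_t=1-Lc_t$, and $c_t'=\tanh(Lt)k_t$. So $k_t=1/\cosh(Lt)$, and $\E[\Xi_1|Y]=\int_0^1k\,dZ$ has variance at most $1/L$. The variable $X_1-\hat X_1$ is independent of $Y$, and its covariance with $\Xi_1$ is $-c_1\in[-1/L,0]$. Conditioning on it as well adds at most $1/(L\tanh L)$ to this variance.
\end{proof}

Thus for large $L$ the innovation $Z_1$ reproduces the message $X_1$, while the noise $\Xi_1$ is almost independent of the observations and the message.

\subsection{One block}
Fix $\delta>0$, $L\ge1$ and a large integer $n$. The data of a block are:
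\begin{itemize}
\item a vector $p\in\Delta_\delta$ whose support $A$ is tied;
\item a strategy of the forecaster for $n$ rounds;
\item a random pair $(\zeta,q)$, where $\zeta$ is standard Gaussian in $\R^\Jc$, the law $q\in\Pc(\Jc)$ has all coordinates at least $\delta$, and $\Phi q$ is deterministic.
\end{itemize}
The dependence between $\zeta$ and $q$ is arbitrary. With all matrices evaluated at $(p,q)$, put
\[
U=(\Ic^+)^{1/2},\qquad\sigma=\Pi_ARU,\qquad\tau=(\Lambda-\Gamma)^{1/2}.
\]
Then $U$ and $\sigma$ are deterministic, and $\sigma\sigma^\top=\Lambda$. Using an independent Brownian bridge, let $X$ be a Brownian motion in $\R^\Jc$ with $X_1=\zeta$. Let $X_t^n$ be the projection of $X_{t/n}$ onto the ball of radius $n^{1/8}$. Write $O=(I_t,s_t)_{t\le n}$ for the observations. At round $t$ the adversary draws $j_t$ from
\begin{equation}\label{eq:drift}
q_t=q+n^{-1/2}\big(LU(X_t^n-\hat X_t^n)+V_Ay_t\big),\qquad\hat X_t^n=\E[X_t^n|O_{<t}],\quad y_t=\Pi_A(p-b_t).
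\end{equation}
This definition is recursive in $t$, and $q_t$ is a probability vector for large $n$. The law of $(X,O)$ given $(\zeta,q)$ depends on $q$ only through $\Phi q$. We are interested in the displacement
\begin{equation}\label{eq:D}
D=\frac1{\sqrt n}\sum_t\Big(\Pi_AR(e_{j_t}-q)-\frac{y_t}{\sqrt n}\Big)
=\frac Ln\sum_t\sigma(X_t^n-\hat X_t^n)+\frac1{\sqrt n}\sum_t\Pi_AR(e_{j_t}-q_t).
\end{equation}

\begin{proposition}\label{prop:block}
For all $\delta,\e>0$ there are $L$, $C_*$ and $n_0$ with the following property. For $n\ge n_0$ and all block data, there is, on an extension, a standard Gaussian vector $\omega\in\R^K$ that is independent of $(O,\zeta,q)$ and satisfies
\[
\E|D-\sigma\zeta-\tau\omega|^2\le\e+C_*\rho^2,\qquad\text{where }\rho^2=\frac1n\sum_t\E|b_t-p|^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction.} We define $\omega$ by an optimal coupling conditionally on $(O,\zeta,q)$. The coupling can be chosen measurably in all parameters \cite[Corollary 5.22]{Vil}. The quantity to be bounded is then $\E\,d^2$, where
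\[
d=\Wc_2\big(\Law(D-\sigma\zeta\,|\,O,\zeta,q),\ N(0,\Lambda-\Gamma)\big).
\]
By \eqref{eq:D}, $\E|D|^4\le C_\delta L^4$. So it suffices to prove, for fixed $L$, that
\begin{equation}\label{eq:goal}
\limsup\E\,d^2\le C_\delta/L
\end{equation}
along every sequence of block data with $n\to\infty$ and $\rho\to0$. Indeed, for large $L$ this gives $\E\,d^2\le\e$ whenever $n\ge n_0$ and $\rho$ is below some threshold. Above the threshold the moment bound suffices. We may assume that $A$ is constant along the sequence.

\emph{Step 2: the likelihood.} The law $q_t^0=q_t-n^{-1/2}LUX_t^n$ does not involve $X$. Let $\P_0$ be the law of $(X,O)$ when the outcomes are drawn from $q_t^0$, so that $X$ and $O$ are independent under $\P_0$. Put $\phi_t=U\psi_{q_t^0}(I_t,s_t)$. Up to round $\lfloor nt\rfloor$, the density of $\P$ with respect to $\P_0$ is
\[
\Lc_t^n=\prod_{u\le nt}\big(1+n^{-1/2}L\la X_u^n,\phi_u\ra\big).
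\]
Under $\P_0$ the $\phi_u$ are bounded martingale differences with conditional covariances $U\Ic(b_u,q_u^0)U$. Hence $\log\Lc^n_1$ is bounded in $\P_0$-probability, and $\P_0$ is contiguous to $\P$. It follows that $n^{-1}\sum_u|b_u-p|\to0$ under $\P_0$ too. Since $U\Ic U=P_A$, the martingale central limit theorem shows that $Y_t^n=n^{-1/2}\sum_{u\le nt}\phi_u$ converges under $\P_0$ to a standard Brownian motion in $\Uc_A$.

We can therefore attach to $O$, using independent randomness, a path $Y$ that is exactly such a Brownian motion under $\P_0$ and satisfies $\sup_t|Y^n_t-Y_t|\to0$ in probability. Under $\P$ we attach $Y$ to $O$ by the same kernel. Expanding the logarithm and approximating $X$ by step functions, we get $\Lc_t^n-\Lc_t\to0$ in $\P_0$-probability for each $t$, where
\[
\Lc_t=\exp\Big(L\int_0^t\la X,dY\ra-\frac{L^2}2\int_0^t|P_AX|^2du\Big).
\]
Both densities have mean one and the law of $\Lc_t$ is fixed, so the convergence holds in $L^1(\P_0)$. Thus the law of $(X,O,Y)$ under $\P$ is within $o(1)$ of $\tilde\P=\Lc_1\P_0$ in total variation.

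Under $\tilde\P$, the process $X$ is conditionally independent of $O$ given $Y$. Moreover $\Xi=Y-L\int_0^\cdot P_AX\,du$ is a Brownian motion in $\Uc_A$ that is independent of $X$. In orthonormal coordinates of $\Uc_A$ this is the model of Lemma \ref{lem:kalman}. Let $\hat X$ and $Z$ be its filter and its innovation, viewed as functions of $Y$.

By Bayes' formula, $\hat X^n_{\lfloor nt\rfloor+1}$ is the ratio of the integrals of $X^n_{\lfloor nt\rfloor+1}\Lc^n_t$ and of $\Lc^n_t$ against the law of $X$. The same formula, with $X_t$ and $\Lc_t$, gives $\hat X_t$. The $L^1$ convergence of the densities and the bound $\E|X_u^n|^2\le C$ show that the difference of the two filters tends to zero in probability. Both filters are bounded in probability in $L^2(dt)$. Therefore
\begin{equation}\label{eq:D1}
\frac Ln\sum_t\sigma(X_t^n-\hat X_t^n)=\sigma(Z_1-\Xi_1)+o_\P(1).
\end{equation}

\emph{Step 3: the outcome noise.} Given $(X,O,Y,q)$, the outcomes $j_t$ are independent with laws $\tilde q_t=q_t+\Sigma_{q_t}\psi_{q_t}(I_t,s_t)$. We split the last term of \eqref{eq:D} into
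\[
D'=\frac1{\sqrt n}\sum_t\Pi_AR\,\Sigma_{q_t}\psi_{q_t}(I_t,s_t),\qquad
D''=\frac1{\sqrt n}\sum_t\Pi_AR(e_{j_t}-\tilde q_t).
\]
Put $\tilde\sigma=\Pi_AR\,\Sigma_q\Ic^{1/2}$, and let $\E_t$ denote expectation given $(X,q,O_{<t})$. By \eqref{eq:score},
\[
\E_t\phi_t=n^{-1/2}LU\Ic(b_t,q_t^0)UX_t^n,\qquad\text{so}\qquad\frac1{\sqrt n}\sum_t(\phi_t-\E_t\phi_t)=\Xi_1+o_\P(1).
\]
The summands of $D'$ and the vectors $\tilde\sigma(\phi_t-\E_t\phi_t)$ are bounded martingale differences. When $I_t\in A$ the score lies in $\Uc_A$, and the two differ by $o(1)$ uniformly. The expected fraction of rounds with $I_t\notin A$ tends to zero. Hence
\begin{equation}\label{eq:D2}
D'=\tilde\sigma\,\Xi_1+o_\P(1).
\end{equation}
Next, $\E_t\Sigma_{\tilde q_t}=\Sigma_{q_t}-\Sigma_{q_t}\Ic(b_t,q_t)\Sigma_{q_t}$. By the law of large numbers, the covariance of $D''$ given $(X,O,Y,q)$ is $\Gamma-\tilde\sigma\tilde\sigma^\top+o_\P(1)$. By the central limit theorem for bounded independent summands, the conditional law of $D''$ is within $o_\P(1)$ of $N(0,\Gamma-\tilde\sigma\tilde\sigma^\top)$ in the bounded Lipschitz metric.

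\emph{Step 4: conclusion.} By \eqref{eq:D1} and \eqref{eq:D2},
\[
D-\sigma\zeta=\sigma(Z_1-P_A\zeta)-(\sigma-\tilde\sigma)\Xi_1+D''+o_\P(1).
\]
Under $\tilde\P$, the law of $\Xi_1$ given $(O,Y,\zeta)$ is $N(\mu,vP_A)$, where $\mu$ is a function of $(Y,\zeta)$ and $v\le1$ is a constant. By Lemma \ref{lem:kalman}, the variable $\Theta=|Z_1-P_A\zeta|^2+|\mu|^2+1-v$ has $\tilde\P$-mean at most $C/L$. Under $\P$, the conditional law of $\Xi_1$ is the same up to $o_\P(1)$ in total variation, and further conditioning on $q$ does not change it. So the law of $D-\sigma\zeta$ given $(O,Y,\zeta,q)$ is within $o_\P(1)$ of
\[
N\Big(\sigma(Z_1-P_A\zeta)-(\sigma-\tilde\sigma)\mu,\ \ v(\sigma-\tilde\sigma)(\sigma-\tilde\sigma)^\top+\Gamma-\tilde\sigma\tilde\sigma^\top\Big).
\]
This holds in the bounded Lipschitz metric, and then in $\Wc_2$ by the fourth moment bound. By \eqref{eq:range}, $\tilde\sigma\sigma^\top=\Pi_AR\,\Sigma_qP_AR^\top\Pi_A=\Gamma$. Consequently
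\[
(\sigma-\tilde\sigma)(\sigma-\tilde\sigma)^\top+\Gamma-\tilde\sigma\tilde\sigma^\top=\Lambda-\Gamma .
\]
The squared $\Wc_2$ distance from the conditional law to $N(0,\Lambda-\Gamma)$ is thus at most $C_\delta\Theta+o_\P(1)$. These squared distances are uniformly integrable, again by the fourth moment bound, so their means have upper limit at most $C_\delta/L$. Since $\Wc_2^2$ is convex, removing $Y$ from the conditioning does not increase the mean. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Imitating a system}

\begin{proposition}\label{prop:lower}
We have $\liminf_{T\to\infty}v_T/\sqrt T\ge\kappa$.
\end{proposition}

\begin{proof}
Fix a system with payoff $\kappa'$, and fix $\e>0$.

\emph{Step 1: discretization.} Choose $\delta_0>0$ such that no coordinate of $p$ equals $\delta_0$ on a set of positive $dt\otimes\P$-measure. The rates are bounded. So if $\delta_0$ is small, freezing $B$ and $W$ while $p_t\notin\Delta_{\delta_0}$ changes the payoff by at most $\e$. By Lemma \ref{lem:rate}(ii), there are an $\Fc$-Brownian motion $\xi$ in $\R^\Jc$ and a $\Gc$-Brownian motion $\xi'$ in $\R^K$ with
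\begin{equation}\label{eq:repr}
\E\Big\la\theta,\int_0^1\1_{p_t\in\Delta_{\delta_0}}\sigma(p_t,q_t)\,d\xi_t+\int_0^1\1_{p_t\in\Delta_{\delta_0}}\tau(p_t,q_t)\,d\xi'_t\Big\ra\ge\kappa'-\e .
\end{equation}
Let $t_k=k/M$, with the convention $t_{-1}=0$. For $1\le k\le M$ put $p_{(k)}=p_{t_{k-2}}$ and $A_k=\supp p_{(k)}$. Since $p$ is right-continuous, (S2) implies that $A_k$ is tied. Call block $k$ \emph{active} if $k\ge3$ and $p_{(k)}\in\Delta_{\delta_0}$. For $\lambda\in(0,1)$ and $k\ge3$ define
\[
q_{(k)}=(1-\lambda)M\int_{t_{k-3}}^{t_{k-2}}q_t\,dt+\lambda q^{A_k},\qquad
\zeta_k=\sqrt M(\xi_{t_{k-1}}-\xi_{t_{k-2}}),\qquad
\omega_k=\sqrt M(\xi'_{t_k}-\xi'_{t_{k-1}}).
\]
Then $p_{(k)}$ and $\Phi q_{(k)}$ are $\Fc_{t_{k-2}}$-measurable. Because of the shift in the indices, $\zeta_k$ is $\Gc_{t_{k-1}}$-measurable, while $\omega_k$ is independent of $\Gc_{t_{k-1}}$. Let $\sigma_k$ and $\tau_k$ be the matrices $\sigma$ and $\tau$ at $(p_{(k)},q_{(k)})$, and put
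\[
S_M=\frac1{\sqrt M}\sum_{k\text{ active}}(\sigma_k\zeta_k+\tau_k\omega_k).
\]
The support of $p_t$ can only shrink, so it changes finitely often. By continuity and dominated convergence, $S_M$ tends in $L^2$ to the sum of the integrals in \eqref{eq:repr} as $M\to\infty$ and then $\lambda\to0$. Fix $\lambda$ so that $\E\la\theta,S_M\ra\ge\kappa'-2\e$ for all large $M$.

By (S2) and the monotonicity of the support, there is $\delta\in(0,\delta_0]$, independent of $M$, such that
\begin{equation}\label{eq:strict}
\min_jq_{(k)}^j\ge\delta,\qquad\Opt(q_{(k)})=A_k,\qquad\ell^a(q_{(k)})\ge\delta\ \text{ for }a\notin A_k .
\end{equation}
Take $L$, $C_*$ and $n_0$ from Proposition \ref{prop:block} for this $\delta$ and $\e$. They do not depend on $M$.

\emph{Step 2: the adversary.} Let $n=\lfloor T/M\rfloor$ be large. We ignore the last $T-nM$ rounds, at a cost of $O(M)$. Fix a strategy $\beta$. On an extension of the system we generate the play block by block. We write $O_k$ for the observations in block $k$.

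In an inactive block the outcomes are drawn independently from $q^{A_k}$. In an active block we consider the experiment \eqref{eq:drift} with $p=p_{(k)}$ and with the continuation of $\beta$ after $O_{<k}$. We draw the path $X$ and the play from their conditional law given $(\zeta,q,\omega)=(\zeta_k,q_{(k)},\omega_k)$. By induction on $k$ we have:
\begin{enumerate}
\item[(a)] the first $k$ blocks are conditionally independent of the system given $\Gc_{t_k}$;
\item[(b)] $O_{\le k}$ is conditionally independent of the system given $\Fc_{t_{k-1}}$.
\end{enumerate}
Property (a) holds because the inputs that block $k$ takes from the system are $\Gc_{t_k}$-measurable. For (b), recall that $\omega$ is independent of $(O,\zeta,q)$. So the conditional law of $O_k$ depends only on $(p_{(k)},\Phi q_{(k)},\zeta_k,O_{<k})$.

Let $\Hc_k$ be generated by $\Gc_{t_{k-1}}$ and the earlier blocks. By (a), $\omega_k$ is independent of $\Hc_k$. Given $\Hc_k$, an active block therefore has the law of the experiment \eqref{eq:drift} given $(\zeta,q)=(\zeta_k,q_{(k)})$. In particular, at every round, the law of $I_t$ given the past play and $j_t$ is $b_t$, and the signal is drawn from $\Phi$. Hence the whole play is generated by $\beta$ and an admissible $\alpha$, namely the conditional law of $j_t$ given the past play. The expected regret against this $\alpha$ is at least $\sum_t\E\la\theta-b_t,r_t\ra$.

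\emph{Step 3: the gain in a block.} An inactive block contributes a nonnegative amount, because $\theta$ is supported on $A_k=\Opt(q^{A_k})$. In the rest of this step, all expectations are restricted to the event that block $k$ is active. We write $p$, $q$, $A$ for $p_{(k)}$, $q_{(k)}$, $A_k$, and $q_t$, $y_t$ for the quantities in \eqref{eq:drift}. Put
\[
\rho_k^2=\frac1n\sum_t\E|b_t-p|^2,\qquad d_k^2=\E|p_{t_{k-1}}-p_{t_{k-2}}|^2+\E|\pi_{t_k}-\pi_{t_{k-1}}|^2 .
\]
Martingale increments are orthogonal, so $\sum_kd_k^2\le2$. By (b), given $\Fc_{t_{k-2}}$ and $O_{<k}$, the vector $\zeta_k$ is standard Gaussian and $\Phi q$ is known. So Proposition \ref{prop:block} applies conditionally, and the error $\Ec=D-\sigma_k\zeta_k-\tau_k\omega_k$ satisfies $\E|\Ec|^2\le\e+C_*\rho_k^2$.

Since $\theta-p\in H_A$ and $\Pi_ARq=0$, we have
\begin{equation}\label{eq:split}
\frac1{\sqrt n}\sum_t\la\theta-b_t,r_t\ra=\la\theta-p,D\ra+\frac1n\sum_t\la\theta-p,y_t\ra+\frac1{\sqrt n}\sum_t\la p-b_t,r_t\ra .
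\end{equation}
For the first term, let $\Ec'=\E[\Ec|\Hc_k]$. By \eqref{eq:D}, $\Ec'$ is a function of $(p,\Phi q,\zeta_k,O_{<k})$. We use (b) for $\Ec'$ and (a) for $\Ec-\Ec'$, and obtain
\begin{align*}
\E\la\theta-p,\Ec\ra&=\E\la p_{t_{k-1}}-p_{t_{k-2}},\Ec'\ra+\E\la\pi_{t_k}-\pi_{t_{k-1}},\Ec-\Ec'\ra\\
&\ge-d_k\sqrt{\e+C_*\rho_k^2}\ \ge\ -d_k\sqrt\e-\tfrac12\rho_k^2-\tfrac12C_*d_k^2 .
\end{align*}
For the second term, (b) gives
\[
\E\la\theta-p,y_t\ra=\E\la p_{t_{k-1}}-p_{t_{k-2}},y_t\ra\ge-\tfrac12d_k^2-\tfrac12\E|y_t|^2 .
\]
In the third term we may replace $r_t$ by $Rq_t$. The drift $X_t^n-\hat X_t^n$ contributes nothing, because it is centered given $\Fc_{t_{k-2}}$ and the observations. Let $x_t=\sum_{a\notin A}b_t^a$. The vector $p-b_t-y_t$ is orthogonal to $y_t$ and has norm at most $2x_t$. By \eqref{eq:strict} and Lemma \ref{lem:geom}(i), for large $n$,
\[
\sqrt n\,\E\la p-b_t,r_t\ra\ge\E\big[(\delta\sqrt n-C)x_t+|y_t|^2\big]\ge\tfrac12\E|p-b_t|^2+\tfrac12\E|y_t|^2 .
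\]
When we add the three estimates, the terms in $\rho_k$ and $y_t$ cancel. Also $\E\la p,\sigma_k\zeta_k+\tau_k\omega_k\ra=0$. So the expectation of \eqref{eq:split} is at least
\[
\E\la\theta,\sigma_k\zeta_k+\tau_k\omega_k\ra-d_k\sqrt\e-\tfrac12(1+C_*)d_k^2 .
\]

\emph{Step 4: summation.} This bound does not depend on $\beta$. We sum over $k$ and use $\sum_kd_k\le\sqrt{2M}$ to get
\[
\liminf_{T\to\infty}\frac{v_T}{\sqrt T}\ge\E\la\theta,S_M\ra-\sqrt{2\e}-\frac{1+C_*}{\sqrt M}.
\]
Letting $M\to\infty$ and then $\e\to0$ gives the lower bound $\kappa'$. The system was arbitrary, so the proposition follows.
\end{proof}

\end{document}
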